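\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{\LARGE \bf Discrete-time Integral Resonant Control of Linear Negative Imaginary Systems: A Short Stability Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Shi, Khodabakhshi, Biswas, Petersen and Moheimani: a minimal linear discrete-time negative imaginary (NI) plant $G(z)$ with no pole at $z=1$ is asymptotically stabilized by every discrete-time integral resonant controller whose parameters satisfy $\Gamma>0$ and $-2\Gamma^{-1}<D<-G(1)$. The NI property is the one associated with zero-order hold sampling. The main step is to sum the dissipation inequality along a slowly decaying geometric input. This replaces the state-space NI lemma and the Schur complement argument of earlier proofs, and it applies directly to storage functions that are not quadratic.
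\end{abstract}

\section{INTRODUCTION}

Lightly damped modes restrict how fast a flexible structure can be positioned, and feedback is commonly used to damp them. When force is applied and position is measured at the same points, the stored energy can grow no faster than the actuators do work. Negative imaginary (NI) systems theory \cite{lanzon2008} turns this property into a stability test that involves only DC gains. The integral resonant controller (IRC) \cite{aphale2007}, which consists of an integrator with gain $\Gamma$ and a feedthrough $D$, is one of the simplest controllers to which the test applies.

For digital control, Shi, Petersen and Vladimirov \cite{shi2024zoh} defined a discrete-time NI property that a continuous-time NI plant acquires under zero-order hold (ZOH) sampling. Shi, Khodabakhshi, Biswas, Petersen and Moheimani \cite{shi2024irc} then constructed a discrete-time IRC and tested it on a nanopositioner. Their main theorem states that this controller, with $\Gamma>0$ and $-2\Gamma^{-1}<D<-G(1)$, asymptotically stabilizes any minimal linear NI plant $G(z)$ that has no pole at $z=1$.

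The proof in \cite{shi2024irc} starts from the NI lemma \cite[Thm.~3]{shi2024zoh}, which describes quadratic storage functions by a linear matrix inequality and a matrix equation. It shows by a Schur complement that a block Lyapunov matrix is positive definite, expands and factors the increment of that matrix, and ends with LaSalle's invariance principle. The shortest earlier route that we know is to check that the IRC is step-advanced output strictly NI and to apply \cite[Thm.~1 and Cor.~1]{shi2024zoh}. That route avoids the block factorization, but the NI lemma, the Schur complement and the invariance argument remain. They also appear in the recent analysis of hybrid controllers in \cite{shi2026higs}, where the storage function is assumed to be quadratic. The theorem of \cite{shi2024irc} makes no such assumption. A proof through the NI lemma therefore needs, in addition, the existence of a quadratic storage function, which belongs to linear dissipativity theory \cite{willems1972}.

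In this article, we prove the theorem under its original hypotheses, directly from the definition of an NI system. We apply the input $u_k=r^ku$, sum the dissipation inequality and let $r\uparrow1$. The result is a lower bound on the storage function in terms of $G(1)$. It makes the closed-loop energy nonnegative, so the increments of the controller state tend to zero, and this excludes eigenvalues on or outside the unit circle. No Lyapunov matrix is constructed, and the energy need not be shown to be positive definite.

Several ingredients are known. The closed-loop energy is that of \cite{shi2024zoh,shi2024irc}. Its decrease is an instance of the calculation in \cite[Thm.~1]{shi2024zoh}, which we arrange as the usual descent estimate for a gradient step \cite{bertsekas1999}. Ending an NI Lyapunov argument with an eigenvalue test is done in continuous time in \cite{ghallab2016}. Bounding a storage function by the work that can be extracted is Willems' available storage principle \cite{willems1972}, and slow processes have long been used in viscoelasticity to relate work to the static response \cite{gurtin1965}. Our contribution is to show that one explicit slow input supplies everything for which the NI lemma was needed.

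Section~\ref{sec:pre} recalls the NI property and three textbook facts. Section~\ref{sec:irc} describes the controller and contains the whole proof. Section~\ref{sec:example} illustrates the result on a sampled resonant mode, and Section~\ref{sec:conclusion} concludes.

Notation: Matrices are real, and $M^T$ is the transpose of $M$. For square matrices, $M<N$ means that $v^TMv<v^TNv$ for every real $v\neq0$; in this case $N-M$ is nonsingular. The spectral radius of $M$ is $\rho(M)$. A real function on $\mathbb R^n$ is positive definite if it vanishes at the origin and is positive elsewhere.

\section{PRELIMINARIES}\label{sec:pre}

\subsection{Discrete-time NI systems}
The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,
\end{equation}
with state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^p$ and output $y_k\in\mathbb R^p$. Its transfer matrix is $G(z)=C(zI-A)^{-1}B$.

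\begin{definition}\label{def:NI}\cite{shi2024zoh}
The plant \eqref{eq:plant} is NI if some continuous positive definite function $V\colon\mathbb R^n\to\mathbb R$, called a storage function, satisfies
\begin{equation}\label{eq:NI}
V(x_{k+1})-V(x_k)\leq u_k^T(y_{k+1}-y_k)
\end{equation}
for every state $x_k$ and every input $u_k$.
\end{definition}

\subsection{Linear systems}
We use only the following standard facts; see, e.g., \cite{haddad2008,kailath1980}.
\begin{enumerate}
\item[F1)] The system $x_{k+1}=Mx_k$ is asymptotically stable if and only if $\rho(M)<1$. In that case $M^k$ decays geometrically.
\item[F2)] If $V$ is continuous and positive definite and $V(Mx)\leq V(x)$ for all $x$, then $x_{k+1}=Mx_k$ is Lyapunov stable, and hence $\rho(M)\leq1$.
\item[F3)] If \eqref{eq:plant} is minimal, then it is observable, and hence no real or complex eigenvector $x$ of $A$ satisfies $Cx=0$.
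\end{enumerate}

\section{DISCRETE-TIME INTEGRAL RESONANT CONTROL}\label{sec:irc}

The discrete-time IRC of \cite{shi2024irc} is
\begin{equation}\label{eq:irc}
\widetilde x_{k+1}=(I+\Gamma D)\widetilde x_k+\Gamma\widetilde u_k,\qquad
\widetilde y_k=\widetilde x_{k+1},
\end{equation}
where $\widetilde x_k,\widetilde u_k,\widetilde y_k\in\mathbb R^p$, the matrices $\Gamma$ and $D$ are symmetric, and $\Gamma>0$. The positive feedback connection $\widetilde u_k=y_k$, $u_k=\widetilde y_k$ gives the closed-loop system
\begin{subequations}\label{eq:loop}
\begin{align}
\delta_k:=\widetilde x_{k+1}-\widetilde x_k&=\Gamma(Cx_k+D\widetilde x_k),\label{eq:loop controller}\\
x_{k+1}&=Ax_k+B\widetilde x_{k+1}.\label{eq:loop plant}
\end{align}
\end{subequations}

We first relate the storage function of the plant to its DC gain by removing an input slowly.

\begin{lemma}\label{lem:bound}
Suppose the plant \eqref{eq:plant} is NI with storage function $V$, and $\det(I-A)\neq0$. Then for all $x\in\mathbb R^n$ and $u\in\mathbb R^p$,
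\begin{equation}\label{eq:bound}
V(x)\geq u^TCx-\tfrac12u^TG(1)u.
\end{equation}
\end{lemma}
\begin{IEEEproof}
With zero input, \eqref{eq:NI} and F2 give $\rho(A)\leq1$. Fix $0<r<1$, start the plant at $x_0=x$, and apply $u_k=r^ku$. The weighted increments $e_k=r^k(x_{k+1}-x_k)$ satisfy $e_0=(A-I)x+Bu$ and
\begin{equation*}
e_{k+1}=rAe_k-(1-r)r^{2k+1}Bu.
\end{equation*}
Since $\rho(rA)<1$ and the forcing decays geometrically, the series $s=\sum_{k\geq0}e_k$ converges. Summing the recursion gives
\begin{equation}\label{eq:sum}
(I-rA)s=e_0-\frac{r}{1+r}Bu=(A-I)x+\frac{Bu}{1+r}.
\end{equation}
The right-hand side of \eqref{eq:NI} is $u^TCe_k$. Summing \eqref{eq:NI} and using $V\geq0$, we obtain $V(x)\geq-u^TCs$. As $r\uparrow1$, \eqref{eq:sum} shows that $s\to-x+\frac12(I-A)^{-1}Bu$, and \eqref{eq:bound} follows.
\end{IEEEproof}

We can now prove the stability result \cite[Thm.~1]{shi2024irc}.

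\begin{theorem}\label{thm:main}
Let the plant \eqref{eq:plant} be minimal and NI, with $\det(I-A)\neq0$. If the parameters of the IRC \eqref{eq:irc} satisfy
\begin{equation}\label{eq:condition}
-2\Gamma^{-1}<D<-G(1),
\end{equation}
then the closed-loop system \eqref{eq:loop} is asymptotically stable.
\end{theorem}
\begin{IEEEproof}
Let $V$ be a storage function of the plant and set
\begin{equation*}
W(x,\widetilde x)=V(x)-\widetilde x^TCx-\tfrac12\widetilde x^TD\widetilde x.
\end{equation*}
By Lemma~\ref{lem:bound} and \eqref{eq:condition}, $W(x,\widetilde x)\geq-\frac12\widetilde x^T(G(1)+D)\widetilde x\geq0$. Along any trajectory of \eqref{eq:loop},
\begin{align}
W(&x_{k+1},\widetilde x_{k+1})\leq W(x_k,\widetilde x_{k+1})\notag\\
&=W(x_k,\widetilde x_k)-\delta_k^T(Cx_k+D\widetilde x_k)-\tfrac12\delta_k^TD\delta_k\notag\\
&=W(x_k,\widetilde x_k)-\tfrac12\delta_k^T(2\Gamma^{-1}+D)\delta_k.\label{eq:descent}
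\end{align}
The first line is \eqref{eq:NI} with $u_k=\widetilde x_{k+1}$, the second substitutes $\widetilde x_{k+1}=\widetilde x_k+\delta_k$, and the third uses \eqref{eq:loop controller}. Since $W\geq0$ and $2\Gamma^{-1}+D>0$, summing \eqref{eq:descent} shows that $\delta_k\to0$. Taking real and imaginary parts, the same holds for complex trajectories.

Now let $\lambda^k(x,\widetilde x)$ be a complex trajectory of \eqref{eq:loop} with $|\lambda|\geq1$. Then $\delta_k=\lambda^k(\lambda-1)\widetilde x\to0$ forces $\lambda\widetilde x=\widetilde x$, so \eqref{eq:loop} becomes
\begin{equation}\label{eq:mode}
Cx+D\widetilde x=0,\qquad \lambda x=Ax+B\widetilde x.
\end{equation}
If $\lambda\neq1$, then $\widetilde x=0$. If $\lambda=1$, then \eqref{eq:mode} gives $(G(1)+D)\widetilde x=0$, and again $\widetilde x=0$ by \eqref{eq:condition}. Thus $Cx=0$ and $Ax=\lambda x$, so $x=0$ by F3. The closed-loop system therefore has no eigenvalue with $|\lambda|\geq1$, and F1 completes the proof.
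\end{IEEEproof}

\begin{remark}
Equation \eqref{eq:loop controller} reads $\delta_k=-\Gamma\nabla_{\widetilde x}W(x_k,\widetilde x_k)$. In each sampling period the controller takes a gradient step on $W$, and then the plant moves without increasing $W$. The left inequality in \eqref{eq:condition} is the step size condition for this gradient step. The right inequality keeps $W$ bounded below.
\end{remark}

\begin{remark}\label{rem:weaker}
Theorem~\ref{thm:main} remains true if minimality is weakened to detectability and $V$ is any nonnegative function satisfying \eqref{eq:NI}, the other hypotheses being kept. Indeed, F3 was used only for $|\lambda|\geq1$, and apart from $V\geq0$, continuity and positive definiteness were used only to obtain $\rho(A)\leq1$. To recover this bound, apply \eqref{eq:NI} at the state $A^kx$ with the inputs $\pm u$. Since $V\geq0$ and $V(A^kx)\leq V(x)$, we get
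\begin{equation*}
|u^TCA^k(A-I)x|\leq V(x)+u^TCBu
\end{equation*}
for all $x$, $u$ and $k$. As $A-I$ is nonsingular, the sequence $CA^k$ is bounded. An eigenvector of $A$ whose eigenvalue has modulus greater than one would then lie in the kernel of $C$, which detectability excludes.
\end{remark}

\section{SAMPLED UNDAMPED RESONANT MODE}\label{sec:example}

Consider the mode $\ddot y+\omega^2y=\omega^2u$ with state $(y,\dot y/\omega)$. ZOH sampling with period $h$, where $\theta=\omega h\in(0,\pi)$, gives
\begin{equation*}
A=\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix},\quad
C=\begin{bmatrix}1&0\end{bmatrix},\quad B=(I-A)C^T.
\end{equation*}
Since $A$ has no real eigenvalue and $B,C\neq0$, this realization is minimal and $\det(I-A)\neq0$. Also, $G(1)=1$. The identity $x_{k+1}-C^Tu_k=A(x_k-C^Tu_k)$ and the orthogonality of $A$ show that $V(x)=\frac12x^Tx$ satisfies \eqref{eq:NI} with equality.

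For this plant, \eqref{eq:bound} states that $\frac12(x-C^Tu)^T(x-C^Tu)\geq0$. Equality holds at each equilibrium $x=C^Tu$, so the factor $\frac12$ in Lemma~\ref{lem:bound} cannot be reduced. Although both plant poles lie on the unit circle, Theorem~\ref{thm:main} gives asymptotic stability whenever $\Gamma>0$ and $-2/\Gamma<D<-1$. This range includes the values $\Gamma=0.01$ and $D=-3$ used in the experiment of \cite{shi2024irc}.

\section{CONCLUSION}\label{sec:conclusion}

For a minimal linear NI plant with no pole at $z=1$, we have derived the stability condition $-2\Gamma^{-1}<D<-G(1)$ for the discrete-time IRC from two uses of the dissipation inequality. Along a slowly decaying input, the inequality shows that the closed-loop energy is nonnegative. Along the closed-loop trajectories, it shows that the controller increments vanish in the limit. An eigenvector test then gives asymptotic stability, with no need for the NI lemma or for a quadratic storage function.

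\end{document}
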